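\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Strong Duality for Deep Network Verification\\ by Splitting a Few Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when Lagrangian verification of a neural network is exact. Dvijotham et al.\ (2018) showed that every choice of multipliers in an unconstrained convex dual bounds the worst case violation of a specification. Their bound can be arbitrarily loose. We show that, with quadratic multipliers, the duality gap of a deep smooth network on a Euclidean ball comes entirely from a small set of neurons, which can be computed in advance. Splitting the ranges of these neurons alone drives the gap to zero. Their number depends on the depth, the radius, the spectral norms, the curvature of the activations, and the rate at which the worst case grows with the radius. It does not depend on the width or the input dimension, and our bound on it is tight up to a constant factor for one hidden layer. For analytic activations such as tanh and sigmoid, fixing these parameters makes the worst case computable to accuracy $\delta$ in time polynomial in the network size and $\log(1/\delta)$. The radius need not be small.
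\end{abstract}

\section{INTRODUCTION}

A failed attack does not prove that a neural network is robust. A proof requires an upper bound on the violation over all admissible inputs, and duality is a natural source of such bounds. The main theorem of Dvijotham, Stanforth, Gowal, Mann and Kohli \cite[Theorem 1]{D18} states that dualizing the layer equations gives an unconstrained convex problem whose objective is a valid bound at every point.

\paragraph{The duality gap.}
That theorem gives weak duality only. Even at its optimum, the dual equals a relaxation that treats each neuron separately \cite{Salman}, and the errors of the neurons add up. The usual remedy is to split the ranges of neurons and bound each piece. The cost grows exponentially with the number of neurons split, and for this dual almost all of them may be needed (Section~\ref{sec:ex}).

\paragraph{Towards exact verification of wide networks.}
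The authors of \cite{D18} asked in which cases verification can be both exact and efficient. They gave one: a single smooth hidden layer and a small enough Euclidean ball. We give an answer at every depth and radius.
\begin{enumerate}
\item We use a dual with two more multipliers per neuron. It contains the dual of \cite{D18} and is still convex, unconstrained and valid at every point (Theorem~\ref{thm:weak}).
\item Our main result is that its gap vanishes after splitting an explicit set of neurons whose size is bounded independently of width and input dimension (Theorem~\ref{thm:main}). It assumes that the worst case grows with the radius, as it does whenever the gradient does not vanish.
\item Without that assumption, splitting $k$ neurons certifies up to the true robust radius for all specification offsets outside a set of measure $O(k^{-1/2})$ (Theorem~\ref{thm:generic}).
\item For analytic activations, accuracy $\delta$ takes a number of passes through the network that is polylogarithmic in $1/\delta$ and independent of width (Theorem~\ref{thm:alg}).
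\item For one hidden layer, our bound on the number of split neurons is tight for this dual up to a factor of $36$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{RELATED WORK}

\paragraph{Tighter relaxations and branching.}
Later verifiers use Lagrangian decomposition \cite{Bunel}, semidefinite relaxation \cite{RSL}, and Euclidean constraints on hidden layers \cite{Chiu}. Berrada et al.\ \cite{Berrada} allow the multipliers to be arbitrary functions of a layer. Their dual is then tight, but the multipliers that achieve this make it as hard to evaluate as the original problem. Our dual is an instance of their framework with separable quadratic multipliers, combined with the convexifying term of \cite{MF}. Our contribution is the exactness theorem for it. Branch and bound for smooth networks is developed in \cite{Shi,EF}. We know of no earlier width-independent bound on the number of variables that must be split to close the gap.

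\paragraph{Problems with few nonconvex directions.}
Subdividing only the nonconvex directions of a problem is a classical idea \cite{Vavasis}. Here every neuron is nonconvex and the Hessian varies with the input. For separable problems, the Shapley--Folkman lemma attributes the gap to at most as many terms as there are coupling constraints \cite{UB}, but a network has such a constraint for each neuron. Our proof borrows three further ideas. Small backpropagated gradients imply small curvature \cite{LZB}. Quadratic inequalities between two trajectories can be chained through the layers \cite{Fazlyab}. A sum of ellipsoids has a simple outer ellipsoid \cite{Schweppe}.

\section{VERIFICATION THROUGH A SPLIT DUAL}

\subsection{NOTATION}

We measure the input and all activations from their values at the nominal input. The biases are then absorbed into shifted activation functions, and the network is
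\[
x^0=u,\qquad z^l=W^lx^l,\qquad x^{l+1}=h^l(z^l),\qquad l=0,\dots,L-1 .
\]
A neuron $v=(l,i)$ of layer $l$ has pre-activation $z_v=z^l_i$ and output $x_v=x^{l+1}_i=h_v(z_v)$, with $h_v(0)=0$. We fix positive numbers $\sigma_l\ge\norm{W^l}_2$ and write $s_l=\sigma_0\cdots\sigma_l$.

\subsection{VERIFICATION PROBLEM}

Let $f(u)=c^Tx^L(u)$ with $c\neq0$. A linear output layer is absorbed into $c$, so $L=1$ means one hidden layer. Given a compact set $\mathcal S_{in}$ of inputs and an offset $d$, we want to prove that $V+d\le0$, where
\[
V=\max_{u\in\mathcal S_{in}}f(u).
\]
As in \cite{D18}, we are given compact intervals $I_v$ containing all reachable values of $z_v$, and boxes $X_l=[\underline x^l,\overline x^l]$ containing all reachable values of $x^l$ for $l\ge1$. Let $X_0$ be the convex hull of $\mathcal S_{in}$.

\subsection{BOUNDING THE WORST CASE VALUE}

Give each neuron two multipliers
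\[
P_v(z)=\mu_vz+\alpha_vz^2,\qquad Q_v(x)=\lambda_vx+\beta_vx^2,
\]
except that $Q_v(x)=c_vx$ is fixed in the last layer. Let $\theta$ collect the free coefficients. Write $P^l,Q^l$ for the sums over layer $l$, with $Q^{-1}=0$ and $\beta^{-1}=0$. Along any trajectory of the network,
\begin{equation}\label{eq:tele}
f(u)=\sum_v\big[Q_v(h_v(z_v))-P_v(z_v)\big]+\sum_{l=0}^{L-1}\big[P^l(W^lx^l)-Q^{l-1}(x^l)\big].
\end{equation}

For each $l$, choose $\omega_l\ge0$ on $X_l$ such that $\omega_l+\norm{\cdot}_2^2$ is concave. For $l\ge1$ we take $\omega_l(x)=(\overline x^l-x)^T(x-\underline x^l)$. For $l=0$ one can always take $\omega_0(u)=R^2-\norm u_2^2$ with $R$ large enough. Put
\[
e_l(\theta)=\max\Big\{0,\ \lambda_{\max}\big((W^l)^T\diag(\alpha^l)W^l-\diag(\beta^{l-1})\big)\Big\}.
\]
For intervals $J=(J_v)$, the dual objective is
\begin{align}
D(\theta;J)={}&\sum_v\max_{z\in J_v}\big[Q_v(h_v(z))-P_v(z)\big]\nonumber\\
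&+\sum_{l=0}^{L-1}\max_{x\in X_l}\big[P^l(W^lx)-Q^{l-1}(x)+e_l(\theta)\omega_l(x)\big].\label{eq:dual}
\end{align}

\begin{theorem}\label{thm:weak}
For every $\theta$, we have $D(\theta;J)\ge f(u)$ for all $u\in\mathcal S_{in}$ whose pre-activations lie in $J$. The function $D$ is convex in $\theta$. Each maximization in \eqref{eq:dual} is either one-dimensional or concave. For $J=I$ and $\alpha=\beta=0$, $D+d$ is the dual objective of \cite{D18}, with the signs of $\lambda,\mu$ reversed.
\end{theorem}
\begin{proof}
The bound follows from \eqref{eq:tele} and $e_l\omega_l\ge0$. Since $e_l$ is convex and $\omega_l\ge0$, every bracket is convex in $\theta$, and so is its maximum. The $l$th layer objective is a concave quadratic plus $e_l(\omega_l+\norm{\cdot}_2^2)$, hence concave. When $\alpha=\beta=0$, all $e_l$ vanish and the subproblems are those of \cite{D18}.
\end{proof}

\subsection{CHOOSING THE NEURONS TO SPLIT}

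From now on we make two assumptions.\\
1) Each activation satisfies $|h_v'|\le1$, and $h_v'$ is $\gamma$-Lipschitz for some $\gamma>0$. Tanh, sigmoid, softplus and ELU qualify.\\
2) $\mathcal S_{in}=\{u:\norm u_p\le\epsilon\}$ with $1<p\le2$.

We use $\omega_0(u)=(\epsilon^2-\norm u_p^2)/(p-1)$. This is admissible because $\frac12\norm{\cdot}_p^2$ is $(p-1)$-strongly convex with respect to $\norm{\cdot}_p$ \cite{BCL}, and $\norm{\cdot}_p\ge\norm{\cdot}_2$. Every trajectory has $\norm{z^l}_2\le s_l\epsilon$, so we may assume $I_v\subseteq[-s_l\epsilon,s_l\epsilon]$ in layer $l$.

\paragraph{Splitting.}
Given a set $S$ of neurons, cut each $I_v$ with $v\in S$ into $N$ equal parts and leave all other bounds unchanged. This gives $N^{|S|}$ \emph{cells} $J$. Drop a cell if $\prod_{v\in S}J_v$ is disjoint from
\[
Y=\{y\in\mathbb R^S:\norm{y^l}_2\le s_l\epsilon\text{ for every layer }l\},
\]
since no input reaches it. Give each remaining cell its own multipliers, and define the \emph{split dual}
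\[
D_{S,N}=\inf_{(\theta_J)}\ \max_J\ D(\theta_J;J).
\]
By Theorem~\ref{thm:weak}, this is an unconstrained convex problem whose objective is at least $V$ everywhere.

\paragraph{Scores.}
Let $G^l=\diag((h^l)'(0))$ and $\eta_l=4\gamma s_l\epsilon$. Writing $\operatorname{Diag}$ for the diagonal part of a matrix, run the backward recursion
\begin{equation}\label{eq:rec}
\Sigma^{L-1}=cc^T,\qquad
\Sigma^{l-1}=(1+\eta_l)\,(W^l)^T\big(G^l\Sigma^lG^l+\eta_l\operatorname{Diag}\Sigma^l\big)W^l .
\end{equation}
For $v=(l,i)$, put
\[
\bar a_v=\sqrt{\Sigma^l_{ii}},\qquad m_v=\gamma s_l^2\,\bar a_v,\qquad \kappa=\Big(\sum_v m_v^2\Big)^{1/2}.
\]
We call $m_v$ the \emph{score} of $v$. Taking the diagonal part preserves the trace, so $\tr\Sigma^{l-1}\le\sigma_l^2(1+\eta_l)^2\tr\Sigma^l$. Therefore
\begin{equation}\label{eq:kappa}
\kappa^2\le\gamma^2\norm c_2^2\sum_{l=0}^{L-1}s_l^4\prod_{j=l+1}^{L-1}\sigma_j^2(1+4\gamma s_j\epsilon)^2 .
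\end{equation}
No layer size appears in this bound.

\subsection{GUARANTEES OF EXACTNESS}

\emph{Prior work:} Theorem 3 of \cite{D18} applies Polyak's convexity principle \cite{Polyak} to one hidden layer. It solves the problem for $p=2$ when $\epsilon<\norm{\nabla f(0)}_2/(2\Lambda)$, where $\Lambda$ is an explicit Lipschitz constant of $\nabla f$. Singla and Feizi \cite{SF} obtain convex duals for deep networks from a global curvature bound. These are tight when the multiplier of the ball constraint dominates that bound. For ReLU networks, tightness conditions for semidefinite relaxations are known mainly for shallow models \cite{Zhang,AKY}. The results below allow the curvature to exceed the multiplier of the ball by any factor.

Let $V(r)$ be the maximum of $f$ on the $\ell_p$ ball of radius $r$. Call $\nu>0$ a \emph{growth rate} if
\begin{equation}\label{eq:growth}
V(\epsilon)-V(r)\ge\nu(\epsilon-r)\qquad\text{for all }0\le r\le\epsilon .
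\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu$ be a growth rate and let $S=\{v: m_v>(p-1)\nu/(L\epsilon)\}$. Then
\[
|S|\le\Big(\frac{L\kappa\epsilon}{(p-1)\nu}\Big)^2,
\]
and for every $N\ge1$,
\begin{equation}\label{eq:main}
V\le D_{S,N}\le V+\frac{2\kappa\epsilon^2\sqrt{|S|}}{N^2}.
\end{equation}
Multipliers achieving the upper bound are obtained from one concave maximization over $\mathcal S_{in}$ and one backward pass per cell.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

The gap thus tends to zero although the neurons outside $S$ keep their original intervals. If $S$ is empty, the unsplit dual is exact. The unsplit dual is also exact throughout the range of \cite[Theorem 3]{D18}; see Appendix~\ref{app:main}.

For $p=2$, any positive lower bound on $\norm{\nabla f}_2$ over the ball is a growth rate. To see this, start at a maximizer for radius $r$ and follow the normalized gradient flow for length $\epsilon-r$. The architecture can guarantee such a bound. Suppose each $W^l$ has full row rank and least singular value at least $\underline\sigma$, and $|h_v'|\ge\underline h>0$ on $I_v$. The chain rule then gives the growth rate $\nu=(\underline h\,\underline\sigma)^L\norm c_2$. For example, if the weight matrices have orthonormal rows, \eqref{eq:kappa} gives
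\[
|S|\le L^3\gamma^2\epsilon^2(1+4\gamma\epsilon)^{2L-2}\,\underline h^{-2L}
\]
at every width and radius.

Some growth assumption is necessary (Section~\ref{sec:ex}). It can, however, be dropped for most specifications.

\begin{theorem}\label{thm:generic}
Let $p=2$, compute the scores for radius $\epsilon$, and let $S$ consist of $k$ neurons of highest score. There is a set $E\subset\mathbb R$ of Lebesgue measure at most $L\kappa\epsilon^2/(2\sqrt{k+1})$ with the following property. If $0<\epsilon^\star\le\epsilon$ and $V(\epsilon^\star)\notin E$, then \eqref{eq:main} holds for the ball of radius $\epsilon^\star$. Moreover, on each smaller ball $D_{S,N}<V(\epsilon^\star)$ for all large $N$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:generic}.
\end{proof}

The robust radius $\epsilon^\star$ of the specification $f+d\le0$ satisfies $V(\epsilon^\star)=-d$. If $\epsilon^\star\le\epsilon$ and $-d\notin E$, splitting these $k$ neurons therefore certifies every radius below $\epsilon^\star$.

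Theorem~\ref{thm:main} reaches accuracy $\delta$ with $O(\delta^{-|S|/2})$ cells. For analytic activations, interpolation can replace the fine grid. We count arithmetic operations, square roots and evaluations of $h_v,h_v'$ at unit cost.

\begin{theorem}\label{thm:alg}
For every $B\ge1$ there is a constant $C$ such that the following holds. Let $p=2$, let a growth rate $\nu$ be given, and suppose that $L$, $\gamma$, $\norm{W^l}_2$, $\norm c_2$, $\epsilon$, $1/\epsilon$ and $1/\nu$ are at most $B$. Suppose that each $h_v$ extends holomorphically to the strip $|\operatorname{Im}z|<1/B$, with $|h_v'|\le B$ there. Then, after running \eqref{eq:rec}, $V$ can be computed to accuracy $\delta\in(0,1/4)$ with $C\log^C(1/\delta)$ forward and backward passes and $C\log^C(1/\delta)$ further operations.
\end{theorem}
\begin{proof}
Appendix~\ref{app:alg}.
\end{proof}

Tanh, sigmoid and softplus satisfy the strip condition for every choice of biases.

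\section{EXAMPLES}\label{sec:ex}

One family of networks shows that both the quadratic multipliers and the splitting are needed. Let $h$ be the smoothed leaky ReLU with $h(0)=0$ whose derivative is $1/2$ for $t\le4/3$, is $1$ for $t\ge5/3$, and is linear in between. Take $p=2$, $L=1$, $W^0=\mathrm{Id}$, $\sigma_0=1$ and
\[
f(u)=\frac1{\sqrt n}\sum_{i=1}^n h(u_i).
\]
Here $\gamma=\kappa=3/2$, and $\nu=1/2$ is a growth rate at every radius.

\begin{theorem}\label{thm:lower}
(a) Let $\epsilon=2$ and $n\ge36$. The unsplit dual \eqref{eq:dual} is exact, and $V\le2$. With the linear multipliers of \cite{D18}, the split dual is at least $(n-|S|)/(8\sqrt n)$ for every $S$ and $N$.

(b) Let $\epsilon^2=4n-3/2$ and $n\ge2$, so that $(\kappa\epsilon/\nu)^2\le36n$. If $|S|<n$, then $\inf_N D_{S,N}>V$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

In (a), linear multipliers need at least $n-16\sqrt n$ split neurons to close a gap that quadratic multipliers close with none. In (b), replacing $h(t)$ by $h(\sqrt n\,t)/n$ and $\epsilon$ by $\epsilon/\sqrt n$ only rescales the problem. The new radius is at most $2$ and $\kappa$ is unchanged, yet all $n$ neurons must still be split. The dependence on $\nu$ in Theorem~\ref{thm:main} therefore cannot be removed.

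\section{CONCLUSIONS}

For smooth networks on $\ell_p$ balls with $1<p\le2$, the weak duality theorem of \cite{D18} becomes a strong duality theorem once the multipliers are quadratic and a width-independent set of neurons is split. On Euclidean balls, this gives polynomial-time, high-accuracy verification of well-conditioned analytic networks at any fixed depth and radius. The results are theoretical. The bound \eqref{eq:kappa} grows at least exponentially with depth when the $\sigma_l$ are at least one, and the cost is exponential in $|S|$. We prove no exactness result for ReLU activations or for $\ell_\infty$ balls.

\section{APPENDIX}

\subsection{BOUNDING THE MULTIPLIERS}

The multipliers that enforce a cell's constraints exactly can be arbitrarily large. We instead take multipliers from a problem with soft penalties, where they can be controlled.

Fix any set $S$ of neurons and any $y\in2Y$. Put $\pi_v=\gamma\bar a_v/2$ for $v\in S$, and $\pi_v=y_v=0$ otherwise. For $\rho\ge0$, define
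\begin{equation}\label{eq:F}
F_y(u)=f(u)-\sum_{v\in S}\pi_v\,(z_v(u)-y_v)^2+\rho\,\omega_0(u).
\end{equation}
Let $\hat u\in\mathcal S_{in}$ have trajectory $(\hat z,\hat x)$. Backpropagating the first two terms of \eqref{eq:F} gives
\[
a^{L-1}=c,\qquad g_v=h_v'(\hat z_v)a_v-2\pi_v(\hat z_v-y_v),\qquad a^{l-1}=(W^l)^Tg^l .
\]
In particular, $\nabla F_y(\hat u)=a^{-1}+\rho\nabla\omega_0(\hat u)$, where $a^{-1}=(W^0)^Tg^0$.

\begin{lemma}\label{lem:adj}
For every neuron $v$, we have $|a_v|\le\bar a_v$.
\end{lemma}
\begin{proof}
We prove $a^l(a^l)^T\preceq\Sigma^l$ by downward induction. The diagonal entries then give the lemma. Equality holds for $l=L-1$.

Assume the claim for layer $l$. For $v$ in that layer, $|a_v|\le\bar a_v$ lets us write
\[
g_v=h_v'(0)a_v+\bar a_v\zeta_v,\qquad |\zeta_v|\le\gamma|\hat z_v|+\gamma|\hat z_v-y_v| .
\]
Since $\norm{\hat z^l}_2\le s_l\epsilon$ and $\norm{y^l}_2\le2s_l\epsilon$, we have $\norm\zeta_2\le\eta_l$. For any vector $w$, the induction hypothesis and Cauchy--Schwarz give
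\[
|w^Tg^l|\le\sqrt{w^TG^l\Sigma^lG^lw}+\eta_l\sqrt{w^T(\operatorname{Diag}\Sigma^l)w}.
\]
Squaring and using $(s+\eta t)^2\le(1+\eta)(s^2+\eta t^2)$ yields
\[
g^l(g^l)^T\preceq(1+\eta_l)\big(G^l\Sigma^lG^l+\eta_l\operatorname{Diag}\Sigma^l\big).
\]
Multiplying by $(W^l)^T$ on the left and $W^l$ on the right proves the claim for $l-1$.
\end{proof}

\subsection{CONSTRUCTING THE CERTIFICATE}

Let $\tau_l$ be the largest value of $\gamma\bar a_v/2$ over the neurons of layer $l$ outside $S$, or $0$ if there are none. Define
\begin{equation}\label{eq:rho}
\rho(S)=\sum_{l=0}^{L-1}s_l^2\tau_l\le\frac L2\max_{v\notin S}m_v ,
\end{equation}
where an empty maximum is $0$.

\begin{lemma}\label{lem:cert}
Let $\rho\ge\rho(S)$ and $y\in2Y$. Then $F_y$ is concave on $\mathcal S_{in}$. For every $\hat u\in\mathcal S_{in}$ there are multipliers $\theta$ such that, for all intervals $J$,
\begin{equation}\label{eq:cert}
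D(\theta;J)\le F_y(\hat u)+\max_{u\in\mathcal S_{in}}\nabla F_y(\hat u)^T(u-\hat u)+\sum_{v\in S}\pi_v\max_{z\in J_v}(z-y_v)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Define scalars by $\beta_{L-1}=0$, $\alpha_l=\beta_l+\tau_l$, and $\beta_{l-1}=\sigma_l^2\alpha_l$ for $l\ge1$. Then $\sigma_0^2\alpha_0=\rho(S)$. For $v$ in layer $l$, take
\[
P_v(z)=g_v(z-\hat z_v)+\alpha_l(z-\hat z_v)^2,\qquad
Q_v(x)=a_v(x-\hat x_v)+\beta_l(x-\hat x_v)^2 .
\]
These differ from admissible multipliers by additive constants. The constants cancel in \eqref{eq:tele} and \eqref{eq:dual}, except for those of the last $Q^{L-1}$, which we restore by adding $f(\hat u)$. We now bound each bracket.

\emph{Neurons.} Let $\Delta=z-\hat z_v$. By Lemma~\ref{lem:adj} and the assumptions on $h_v$,
\[
Q_v(h_v(z))\le a_vh_v'(\hat z_v)\Delta+\tfrac12\gamma\bar a_v\Delta^2+\beta_l\Delta^2 .
\]
We have $\gamma\bar a_v/2-\tau_l\le\pi_v$ whether or not $v\in S$. Hence, for all real $z$,
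\begin{align}
Q_v(h_v(z))-P_v(z)&\le2\pi_v(\hat z_v-y_v)\Delta+\pi_v\Delta^2\nonumber\\
&=\pi_v\big[(z-y_v)^2-(\hat z_v-y_v)^2\big].\label{eq:neuron}
\end{align}
The right side is $0$ for $v\notin S$.

\emph{Layers $l\ge1$.} The linear terms cancel because $a^{l-1}=(W^l)^Tg^l$. What remains is
\begin{equation}\label{eq:layer}
P^l(W^lx)-Q^{l-1}(x)=\alpha_l\norm{W^l(x-\hat x^l)}_2^2-\sigma_l^2\alpha_l\norm{x-\hat x^l}_2^2\le0,
\end{equation}
and $e_l=0$.

\emph{Input.} Here $e_0\le\sigma_0^2\alpha_0\le\rho$. The function $\norm{u-\hat u}_2^2+\omega_0(u)$ is concave and differentiable, so it lies below its tangent at $\hat u$. For $u\in\mathcal S_{in}$, this gives
\begin{align}
P^0(W^0u)+\rho\,\omega_0(u)&\le(a^{-1})^T(u-\hat u)+\rho\big(\norm{u-\hat u}_2^2+\omega_0(u)\big)\nonumber\\
&\le\rho\,\omega_0(\hat u)+\nabla F_y(\hat u)^T(u-\hat u).\label{eq:input}
\end{align}

Maximizing \eqref{eq:neuron}--\eqref{eq:input} separately, using $e_0\omega_0\le\rho\omega_0$, and adding $f(\hat u)$ proves \eqref{eq:cert}. Evaluating them instead along the trajectory of $u$ and using \eqref{eq:tele} gives
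\[
F_y(u)\le F_y(\hat u)+\nabla F_y(\hat u)^T(u-\hat u).
\]
This holds for all $u,\hat u\in\mathcal S_{in}$, so $F_y$ is concave.
\end{proof}

\subsection{PROOFS OF THE THEOREMS}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:main}

First let $S$ be arbitrary and $\rho\ge\rho(S)$. For each retained cell $J$, pick $y\in Y\cap\prod_{v\in S}J_v$, and let $\hat u$ maximize the concave function $F_y$ on $\mathcal S_{in}$. The trajectory of $\hat u$ need not lie in the cell.

By first-order optimality, the middle term of \eqref{eq:cert} is zero. A split interval in layer $l$ has length at most $2s_l\epsilon/N$, so the last term is at most
\[
\frac{2\epsilon^2}{N^2}\sum_{v\in S}m_v\le\frac{2\kappa\epsilon^2\sqrt{|S|}}{N^2}.
\]
Since $F_y\le f+\rho\omega_0$, we obtain
\begin{equation}\label{eq:general}
D_{S,N}\le\max_{0\le r\le\epsilon}\Big[V(r)+\rho\,\frac{\epsilon^2-r^2}{p-1}\Big]+\frac{2\kappa\epsilon^2\sqrt{|S|}}{N^2}.
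\end{equation}

Now let $S$ be as in the theorem. The bound on $|S|$ follows from $\sum_vm_v^2=\kappa^2$. By \eqref{eq:rho}, we may take $\rho=(p-1)\nu/(2\epsilon)$. The bracket in \eqref{eq:general} is then at most $V(r)+\nu(\epsilon-r)$, which is at most $V(\epsilon)$ by \eqref{eq:growth}. The lower bound in \eqref{eq:main} is Theorem~\ref{thm:weak}. \qed

\paragraph{The range of \cite[Theorem 3]{D18}.}
In that theorem $L=1$, $p=2$, each $h_v'$ is $\gamma_v$-Lipschitz, and $\Lambda=\norm{W^T\diag(c)}_2\norm{\diag(\gamma_v)W}_2$ with $W=W^0$. Take $S=\emptyset$ and $\alpha_v=\gamma_v|c_v|/2$. Then \eqref{eq:neuron} and \eqref{eq:input} hold with $\rho=\Lambda/2$, since $\norm{W^T\diag(\alpha)W}_2\le\Lambda/2$. If $\epsilon<\norm{\nabla f(0)}_2/(2\Lambda)$, then $\norm{\nabla f}_2>\Lambda\epsilon=2\rho\epsilon$ on the ball. So $2\rho\epsilon$ is a growth rate, and \eqref{eq:general} shows that the gap is zero.

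\subsubsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Scores outside $S$ are at most $\kappa/\sqrt{k+1}$. We may therefore take $\rho=L\kappa/(2\sqrt{k+1})>0$. Lemma~\ref{lem:adj} remains valid on smaller balls with the same $\bar a_v$. Hence \eqref{eq:general} holds at every radius up to $\epsilon$, with the same $S$, $\rho$ and $\kappa$.

On $[0,\epsilon^2]$, define the continuous functions
\[
\psi(t)=V(\sqrt t)-\rho t,\qquad M(t)=\max_{0\le t'\le t}\psi(t').
\]
At radius $\sqrt t$, the maximum in \eqref{eq:general} equals $M(t)+\rho t$.

We use the argument of Riesz's rising sun lemma. The set $U=\{\psi<M\}$ is relatively open and does not contain $0$. Consider a component with endpoints $t_1<t_2$. The function $M$ is constant on it, and $\psi(t_2)\le M(t_2)=M(t_1)=\psi(t_1)$. Thus $V(\sqrt{t_2})-V(\sqrt{t_1})\le\rho(t_2-t_1)$. Since $V$ is nondecreasing, $E=\{V(\sqrt t):t\in U\}$ has measure at most $\rho\epsilon^2$.

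If $V(\epsilon^\star)\notin E$, then $t^\star=(\epsilon^\star)^2$ is not in $U$, so $M(t^\star)+\rho t^\star=V(\epsilon^\star)$. This proves the first claim. The second follows because $M(t)+\rho t$ is strictly increasing. \qed

\subsubsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

In this proof, constants depend only on $B$, and all norms are Euclidean or induced by the Euclidean norm. Take $\sigma_l=B$, $\rho_0=\nu/(8\epsilon)$ and $S=\{v:m_v>2\rho_0/L\}$. By \eqref{eq:kappa} and \eqref{eq:rho}, $k=|S|$ is bounded by a constant and $\rho(S)\le\rho_0$. Define $F_y$ with $\rho=2\rho_0$. Lemma~\ref{lem:cert}, applied with $\rho_0$, gives
\begin{equation}\label{eq:sc}
\nabla^2F_y(u)\preceq-2\rho_0\,\mathrm{Id}\qquad(\norm u\le\epsilon,\ y\in2Y).
\end{equation}

\emph{Step 1: derivative bounds.}
Let $u$ be complex and within distance $r_0$ of a real point of the ball. Each layer amplifies this deviation by at most $B^2$, and each coordinate of a vector is bounded by its norm. For a small enough constant $r_0$, all pre-activations therefore stay in the strip, and $\norm{z^l(u)}$ and $|f(u)|$ are bounded by constants. So $F_y(u)$, with $\norm u^2$ read as $u^Tu$, is holomorphic in $(u,y)$ and bounded by a constant on a complex neighbourhood of constant radius of $\mathcal S_{in}\times2Y$. Cauchy's estimates bound its derivatives of order at most three by constants on a neighbourhood of half that radius.

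For $y\in2Y$, let $u(y)$ maximize $F_y$ on the ball, and put
\[
\Phi(y)=F_y(u(y)),\qquad t(y)=\frac{\norm{\nabla F_y(u(y))}}{2\epsilon}.
\]
By \eqref{eq:sc} and the derivative bounds, $u(y)$ and $t(y)$ have bounded Lipschitz constants, and $F_y$ has bounded condition number. Projected gradient ascent thus computes $\Phi(y)$ and $t(y)$ to accuracy $\delta'$ in $O(\log(1/\delta'))$ passes.

\emph{Step 2: locating the optimum.}
By \eqref{eq:growth}, $\Phi\le V$ on $2Y$. Let $u^\star$ maximize $f$, and let $y^\star=z_S(u^\star)\in Y$. Condition \eqref{eq:growth} forces $\norm{u^\star}=\epsilon$, so $u(y^\star)=u^\star$ and $\Phi(y^\star)=V$. It also gives $f(ru^\star/\epsilon)\le V-\nu(\epsilon-r)$. Hence the radial derivative of $f$ at $u^\star$ is at least $\nu$, and
\[
t(y^\star)\ge\frac{\nu}{2\epsilon}-2\rho_0=2\rho_0 .
\]

Cover $Y$ by a constant number of cubes that meet $Y$ and have a small constant side. They lie in $2Y$, because $s_l\epsilon\ge1$. Estimate $t$ at each centre to accuracy $\rho_0/4$, and keep the cube if the estimate is at least $3\rho_0/2$. If the side is small enough, a cube containing $y^\star$ is kept, and $t\ge\rho_0$ on every kept cube. The maximum of $\Phi$ over the kept cubes is therefore $V$.

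\emph{Step 3: analyticity.}
On a kept cube, $(u(y),t(y))$ is a zero of
\[
\Gamma(u,t;y)=\big(\nabla F_y(u)-2tu,\ \epsilon^2-u^Tu\big).
\]
At the centre, the derivative of $\Gamma$ in $(u,t)$ is
\[
A=-\begin{pmatrix}H&2u\\2u^T&0\end{pmatrix},\qquad H=2t\,\mathrm{Id}-\nabla^2F_y(u).
\]
The eigenvalues of $H$ lie between positive constants. So does $4u^TH^{-1}u$, since $\norm u=\epsilon$. The Schur complement formula then bounds $\norm{A^{-1}}$ by a constant.

By Step 1, the map $(u,t)\mapsto(u,t)-A^{-1}\Gamma(u,t;y)$ is a contraction of a small complex ball around this zero, for all complex $y$ within a constant distance of the centre. Its iterates converge uniformly, so its fixed point is bounded and holomorphic in $y$. For real $y$ in the cube, the fixed point is real and has $t>0$. By concavity it equals $(u(y),t(y))$. Thus $\Phi$ extends holomorphically to a complex ball of constant radius around the centre, where it is bounded by a constant $K$. Neither this radius nor $K$ depends on the side of the cubes.

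\emph{Step 4: interpolation.}
Choose the side so small that this complex ball contains the product of the Bernstein ellipses of parameter $2$ around the edges of the cube. In one variable, interpolation at $q+1$ Chebyshev points has error at most $4K2^{-q}$ for a function holomorphic and bounded by $K$ in that ellipse. Its Lebesgue constant is at most $q+1$ \cite[Theorems 8.2 and 15.2]{Trefethen}. Interpolating one coordinate at a time, from values of accuracy $\delta'$, approximates $\Phi$ on the cube within
\[
(q+1)^k\big(4kK2^{-q}+\delta'\big).
\]
This is at most $\delta/2$ for some $q$ and $\log(1/\delta')$ of order $\log(1/\delta)$. By Step 1, the $(q+1)^k$ values cost $O(\log^{k+1}(1/\delta))$ passes.

It remains to maximize each interpolant to accuracy $\delta/2$. With a fixed number of variables, feasibility of polynomial inequalities is decidable in a number of arithmetic operations polynomial in their number and degree \cite{Renegar}. Bisection on the value therefore takes $\log^{O(1)}(1/\delta)$ operations. The largest result over the kept cubes is within $\delta$ of $V$. \qed

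\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $I_v=[-\epsilon,\epsilon]$. Each maximum in \eqref{eq:dual} is at least the average of its bracket under any distribution on its domain. Take random variables $z_i\in J_i$ and a random vector $u$ in the ball such that $z_i$ and $u_i$ have the same first two moments. The multiplier terms cancel and $e_0\omega_0\ge0$, so
\begin{equation}\label{eq:avg}
D(\theta;J)\ge\frac1{\sqrt n}\sum_i\mathbb E\,h(z_i)\qquad\text{for all }\theta .
\end{equation}
For linear multipliers, equal means suffice. Note that $h(-2)=-1$, $h(1)=1/2$ and $h(2)=5/4$.

(a) Every score equals $3/(2\sqrt n)$, which is at most $\nu/\epsilon=1/4$. Theorem~\ref{thm:main} thus applies with $S=\emptyset$. Since $f$ is $1$-Lipschitz, $V\le2$.

For the linear dual, use a cell containing the origin. Take $u=0$, take $z_i=0$ for $i\in S$, and let $z_i$ be uniform on $\{-2,2\}$ otherwise. Each unsplit neuron contributes $1/(8\sqrt n)$ to \eqref{eq:avg}.

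(b) The derivative of $h(t)-t^2/4$ is positive on $(-\infty,1)$ and $(3/2,2)$, and negative on $(1,3/2)$ and $(2,\infty)$. Hence $h(t)\le(1+t^2)/4$, with equality exactly at $t=1$ and $t=2$. It follows that
\[
V<\frac{n+\epsilon^2}{4\sqrt n},
\]
because equality would require $u\in\{1,2\}^n$ with $\norm u_2^2=\epsilon^2$, and $\epsilon^2$ is not an integer.

Suppose that neuron $n$ is not split, and use a cell containing the input $(2,\dots,2,0)$. Put $u_i=z_i=2$ for $i<n$. Let $z_n$ be uniform on $\{1,2\}$, and let $u_n$ take the values $\pm\sqrt{5/2}$ with mean $3/2$. Then $\norm u_2=\epsilon$, and the first two moments agree. The right side of \eqref{eq:avg} equals $(n+\epsilon^2)/(4\sqrt n)$, whatever the value of $N$. \qed

\end{document}
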